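# Locality of tolerant symmetric tasks and a trichotomy for log-linear models in the conditional sampling model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adar, Fischer and Levi showed that the mass of a typical element of a distribution over $N$ points can be estimated, to fixed relative accuracy, from $O(\log\log N)$ conditional samples. We ask what else conditioning can do when the elements are tuples, such as the edges of a graph or the rows of a table.

Consider $k$-tuples of distinct symbols, and any task that is invariant under renaming the symbols and is solved with total variation tolerance $\varepsilon$. We show that mass estimation is all that arbitrary conditions add to subcube conditions. Any $q$ conditional samples can be replaced by $O_{k,\varepsilon}(q)$ subcube samples and $O_{k,\varepsilon}(q^k)$ estimates of subcube masses, with no dependence on the domain size.

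We then classify the hierarchical log-linear models, with zero probabilities allowed. Fix the number of variables and a sufficiently small $\varepsilon$, and let the alphabet size $m$ grow. Ordinary $\varepsilon$-testing takes no samples for the saturated model, $\Theta(\log\log m)$ conditional samples for every other decomposable model, and $m^{\Theta(1)}$ conditional samples for every non-decomposable model.

## 1 Introduction

In the conditional sampling model [CFGM16, CRS15], an algorithm names a set and receives a sample from the input distribution restricted to that set. Adar, Fischer and Levi [AFL25] used this access to estimate the mass of a typical element with $O(\log\log N)$ samples. Their algorithms for equivalence, distance and label-invariant properties share one plan: draw samples and weigh them.

It is natural to ask whether this plan exhausts the model. The question matters most for joint distributions. Up to renaming, a distribution over single symbols is a histogram, which can be learned cheaply. A distribution over pairs is a weighted graph, and there is no short description to learn.

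On such inputs, sampling and weighing amount to local exploration: take a random edge, move to a random neighbor, estimate a degree. A conditional query looks much stronger, since it can involve an arbitrary set of pairs spread over the whole graph. We show that this extra strength is of no use for tolerant symmetric tasks.

The proof is a simulation, so it also turns lower bounds for local algorithms into lower bounds for conditional ones. We apply it to goodness of fit for hierarchical log-linear models, the standard models for contingency tables [Lau96]. They include independence, conditional independence, and factorization over any undirected graph.

### 1.1 Summary of our results

**Table of results.** The number of variables is fixed, $\varepsilon$ is a small enough constant, and $m$ is the alphabet size.

| Model to be tested | Example | Lower bound | Upper bound |
|---|---|---|---|
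| Saturated | All distributions | $0$ | $0$ |
| Decomposable, not saturated | Independence, Markov chain | $\Omega(\log\log m)$ | $O(\log\log m)$ |
| Non-decomposable | No three-way interaction, 4-cycle | $\tilde\Omega(m^{1/22})$ | $m^{O(1)}$, by learning |

**Locality.** A *local* algorithm can fix some entries of a tuple, and then either sample the other entries or ask for the approximate probability of the fixed ones.

**Theorem 1.1** (Informal statement of Theorem 4.1). *Fix $k$ and $\varepsilon$. Suppose that a task about distributions over $k$-tuples of distinct symbols is invariant under renaming, and is solved with tolerance $\varepsilon$ using $q$ conditional samples. Then a local algorithm solves it with $O(q)$ samples and with mass queries that involve $O(q)$ symbols in total.*

The distribution is arbitrary, with no assumption on degrees or weights. The hidden constant is $2^{\tilde O(k^2/\varepsilon)}$, and we count queries only, not running time.

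**Completeness of mass estimation.** The estimator of [AFL25] gives the converse simulation.

**Theorem 1.2** (Informal statement of Corollary 7.2). *Fix $k$ and the accuracy. Consider a renaming-invariant parameter of distributions over $k$-tuples of distinct symbols from a set of size $n$, and assume that it is 1-Lipschitz in total variation. Its conditional and local complexities are polynomially related, up to a factor of $\log\log n$ in the cost and a factor of 2 in the accuracy. The $\log\log n$ factor is necessary.*

**Global graph queries.** Locality also holds for OR queries to unweighted graphs and relations, for symmetric tasks that tolerate changing a constant fraction of the edges (Corollary 7.4). This covers independent set and bipartite independent set queries.

**Testing log-linear models.** Here tolerance is not assumed.

**Theorem 1.3** (Trichotomy; Theorems 7.5, 8.1 and 8.4). *For every $k$ there is $\varepsilon_0>0$ with the following property. Fix $0<\varepsilon<\varepsilon_0$ and a hierarchical model on $k$ variables, whose factors may vanish. The conditional sample complexity of $\varepsilon$-testing it over $[m]^k$ is $0$ if it is saturated, $\Theta(\log\log m)$ if it is decomposable and not saturated, and $m^{\Theta(1)}$ otherwise.*

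The upper bound for decomposable models is a direct use of [AFL25]. The contribution lies in the two lower bounds. We do not determine the exponent in the last case.

### 1.2 Related work

The main general tool for conditional lower bounds has been the reduction to core adaptive testers [CFGM16], used for equivalence testing in [ACK18, CCK24]. It needs invariance under all permutations of the domain, which properties of tuples lack. The lower bound of [AFL25] simulates conditional samples for one family of inputs, the uniform distributions over random sets. Our doubly logarithmic bound takes from these works the idea of hiding the scale of a random set.

Mass queries were studied in [RS09] and subcube conditioning in [CRS15, BC18, AFL24]. The last two papers give testers for full independence.

Random renaming gives canonical forms in other models, such as dense graph testers [GT03] and algorithms that probe single vertices [GHLMS16]. For global graph queries, see [BHRRS20, AChK21, AL26], and for conditional sampling on hypergraphs, see [CDGM26]. Fei, Minzer and Wang [FMW26] lift a particular bounded-degree query lower bound for constraint satisfaction to multi-pass streaming. Fei [Fei26] tests edge distributions from unconditional samples.

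Several devices in our proofs are borrowed. An exponential waiting time removes a normalizing constant in [JLP09, CD12]. Poisson thinning is from [LS79], and our recursive lazy simulation is in the spirit of [NO08]. The parity identity in Section 8.2 is familiar from algebraic statistics [DS98], and the instance there resembles the additive constructions used for triangle-freeness [AKKR08].

## 2 Overview

### 2.1 Technical overview

#### The core result

We give the symbols random labels and reveal a label only when it is needed. The obstacle is that a conditional sample depends on all labels at once, through the mass of the condition set. Three steps remove this obstacle.

First, we treat a query as a race between Poisson clocks and disclose the winning time. The information that nothing arrived earlier is then a product of survival probabilities.

Second, we color the symbols so that almost no tuple repeats a color, and we handle one color at a time. Symbols of the same color do not interact, so their unrevealed labels stay independent. We can sample them by proposing from the prior and thinning. The thinning coin is itself one race, in the model where that color is already handled.

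Third, we add noise that replaces an entry by a uniform label. The noise arrives at a constant fraction of the rate of the proposals, for every condition set. Hence a query ends after a constant expected number of proposals.

#### The applications

Mass estimation on marginals implements every local algorithm, which gives Theorem 1.2. In a decomposable model the mass of a tuple is a ratio of products of marginal masses, and a tester can check this identity on a few samples.

#### The lower bounds

For independence, we perturb the weights of blocks whose sizes are hidden. A query is useful only if it gives some row class or column class a share far from both 0 and 1. Finding such a query requires a search among $\Theta(\log m)$ scales.

For non-decomposable models we use the simulation. We run the Poisson process for a bounded time and keep its support. The noise then consists of tuples with private symbols, which preserve exact membership in the model. This is why the bound applies to non-tolerant testers.

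### 2.2 Organization of the paper

Section 3 sets up the models and notation. Section 4 derives locality from two lemmas, which are proved in Sections 5 and 6. Section 7 contains the applications and Section 8 the lower bounds.

## 3 Preliminaries

### 3.1 Distribution access oracles and tasks

**Definition 3.1** (Conditional sampling oracle). Given a set $S$, the oracle returns an independent sample from $\mu$ conditioned on $S$, or reports that $\mu(S)=0$.

Let $V$ be a set of $n$ *symbols*, and let $V^{(k)}\subseteq V^k$ consist of the tuples with distinct entries.

**Definition 3.2** (Partial tuples). A *partial tuple* is an element of $(V\cup\{*\})^k$. We write $y\preceq x$ if $y$ is obtained from $x$ by replacing some entries with $*$, and set $\mu(y)=\Pr_{x\sim\mu}[y\preceq x]$. The partial tuple $x_J$ keeps the entries of $x$ in $J\subseteq[k]$. The result of replacing entry $l$ of $y$ by $a$ is $y^{l\to a}$.

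**Definition 3.3** (Local algorithm). A *$(c,\gamma)$-peek function* $\hat\mu$ satisfies the following.

- For every partial tuple $y$, either $\hat\mu(y)=0$ or $\hat\mu(y)\in(1\pm\gamma)\mu(y)$.
- For every $J$, $\Pr_{x\sim\mu}[\hat\mu(x_J)=0]\le c$.

A *local algorithm* may *peek* at $\hat\mu(y)$. If $\mu(y)>0$, it may also draw a *subcube sample*, that is, $x\sim\mu$ conditioned on $y\preceq x$. It must succeed for every fixed peek function. Peeks are *exact* if $\hat\mu=\mu$.

This is a version of the peek oracle of [AFL25], applied to all marginals.

**Definition 3.4** (Symmetric tasks and tolerance). A *task* assigns a set $O_\mu$ of acceptable outputs to each distribution $\mu$ over $V^{(k)}$. It is *symmetric* if permuting $V$ does not change $O_\mu$. An algorithm solves it *$\varepsilon$-tolerantly* if, whenever $d_{\rm TV}(\mu,\mu')\le\varepsilon$, its output on $\mu'$ lies in $O_\mu$ with probability at least $2/3$.

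**Definition 3.5** (Hierarchical models). Let $\mathcal H$ be a family of sets, called *faces*, that cover $[k]$, none containing another. The model $\mathcal M_{\mathcal H}$ consists of the distributions over $[m]^k$ of the form $\prod_{F\in\mathcal H}f_F(x_F)$ with $f_F\ge0$.

The model is *saturated* if $\mathcal H=\{[k]\}$. It is *decomposable* if the faces have an order $F_1,\dots,F_d$ in which, for every $t>1$, the set $S_t=F_t\cap(F_1\cup\dots\cup F_{t-1})$ lies in a single earlier face. We put $S_1=\emptyset$.

An *$\varepsilon$-test* accepts members of the model and rejects distributions at distance more than $\varepsilon$ from it, each with probability at least $2/3$.

### 3.2 Paper-specific notations

Fix $\mu$ over $V^{(k)}$, a peek function $\hat\mu$ with $c<1$, and a coloring $V=V_1\sqcup\dots\sqcup V_r$. Fix also $L\ge1$, $\theta\in(0,1]$, and a set $[M]$ of $M\ge n$ *labels*, disjoint from $V$.

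**Definition 3.6** (Admissible tuples). A partial tuple $y$ is *admissible* if its symbols have distinct colors and $\hat\mu(y')>0$ for all $y'\preceq y$.

Replacing an entry with $*$ preserves admissibility, and the all-$*$ tuple is admissible.

**Definition 3.7** ($\pi$, the random labeling). Each symbol independently receives ${\rm Poi}(L)$ *tickets*, each carrying an independent uniform label. Process the colors in the order $j=r,\dots,1$. A label is *$j$-taken* if it equals $\pi(u)$ for a symbol $u$ of color greater than $j$.

Each $v\in V_j$ independently selects a uniform ticket among those of its tickets whose labels are not $j$-taken, and $\pi(v)$ is that ticket's label. If there is no such ticket, then $\pi(v)$ is undefined.

**Definition 3.8** ($\nu_j$, the level measures). For $0\le j\le r$, a *level-$j$ template* is a $k$-tuple $z$ whose entries are labels, stars, or symbols of color at most $j$. For a partial tuple $y$, let $\phi_j(y,z)$ be the product over $l\in[k]$ of the factors
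$$
\begin{cases}
1 & \text{if } z_l \text{ is not a label and } y_l=z_l,\\
1 & \text{if } y_l \text{ has color greater than } j \text{ and } \pi(y_l)=z_l,\\
\theta/M & \text{if } z_l \text{ is a label and } y_l=*,\\
0 & \text{otherwise.}
\end{cases}
$$
Set $\nu_j(z)=\sum_{y\text{ admissible}}\phi_j(y,z)\mu(y)$. Let $\nu$ be the restriction of $\nu_0$ to $[M]^k$.

Thus $\nu$ is a relabeled copy of $\mu$, with added noise that replaces entries by uniform labels. Keeping only the terms with $y_l=*$ gives our key inequality:
$$
\nu_j(z)\ \ge\ \frac{\theta}{M}\,\nu_j(z^{l\to*})\qquad\text{whenever } z_l \text{ is a label.}\tag{1}
$$

**Definition 3.9** (The level-$j$ oracle). The labeling is drawn once and kept hidden. There are two kinds of queries.

- A *race* specifies weights $w(z)\ge0$ on level-$j$ templates. Each triple $(z,y,x)$, with $y$ admissible and $y\preceq x\in V^{(k)}$, arrives according to a fresh independent Poisson process of rate $w(z)\phi_j(y,z)\mu(x)$. The oracle returns the first arrival and its time, or the time $\infty$ if all rates are zero.
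- A *label query* asks whether a given label is $j$-taken.

### 3.3 Technical lemmas

For a distribution $\tau$, let ${\rm CDF}_\tau(x)=\Pr_{y\sim\tau}[\tau(y)\le\tau(x)]$.

**Theorem 3.10** ([AFL25, Theorem 4.1 and Corollary 4.2]). *There is an algorithm that, given an element $x$ and conditional access to a distribution $\tau$ over $N$ points, uses $O(\log\log N)+{\rm poly}(1/c,1/\gamma)$ samples in expectation. If ${\rm CDF}_\tau(x)\ge c$, its output is in $(1\pm\gamma)\tau(x)$ with probability at least $2/3$.*

**Theorem 3.11** ([BFMY83]). *Join two variables if they share a face. Then $\mathcal H$ is decomposable if and only if this graph has no chordless cycle of length at least 4 and each of its cliques lies in a face.*

**Observation 3.12.** *Multiplying each rate of a race by a factor in $1\pm\gamma$ changes the law of its answer by at most $2\gamma$ in total variation.*

*Proof.* Realize both races as thinnings of the process with rates multiplied by $1+\gamma$, so that both contain the process with rates multiplied by $1-\gamma$. The first point of the largest process belongs to the smallest with probability $(1-\gamma)/(1+\gamma)\ge1-2\gamma$. ∎

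## 4 Our simulation

**Theorem 4.1** (Locality). *For every $k$ and $\varepsilon\in(0,1/2)$ there is $C=2^{\tilde O(k^2/\varepsilon)}$ such that the following holds for every $V$. Suppose that a symmetric task over $V^{(k)}$ is solved $\varepsilon$-tolerantly with $q\ge1$ conditional samples. Then a local algorithm, given a $(\frac1C,\frac1{Cq})$-peek function, outputs a member of $O_\mu$ with probability at least $5/8$ on every input $\mu$. It draws at most $Cq$ subcube samples, and its peeks involve at most $Cq$ symbols in total.*

The first ingredient, proved in Section 5, passes from one level to the next.

**Lemma 4.2** (One color). *The level-$(j-1)$ oracle can be simulated exactly using the level-$j$ oracle and admissibility checks on parts of returned tuples. Conditioned on any history, each query costs at most $10kL^2/\theta$ level-$j$ queries in expectation.*

The second, proved in Section 6, says that $\nu$ is nearly a renaming of $\mu$.

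**Lemma 4.3** (Closeness). *Let $\xi\in(0,1)$, $M=n$, $L=3k/\xi$, $\theta=\xi/(2k)$ and $c\le2^{-k}\xi/3$. There is a random coloring, independent of $\mu$, with $r=O(\frac{k^2}{\xi}\log\frac{2k}{\xi})$ colors, for which the following hold.*

- *The total mass of $\nu$ is at most $1+\xi$.*
- *There are a bijection $\bar\pi:V\to[n]$ and a set $G\subseteq V^{(k)}$, depending on the coloring and on $\pi$, such that $\nu(\bar\pi x)\ge\mu(x)$ for all $x\in G$ and $\mathbb E\,\mu(G)\ge1-\xi$.*

We first compose the levels.

**Lemma 4.4** (Full simulation). *For any coloring, $q$ adaptive level-0 races can be simulated exactly by $s$ level-$r$ races, where $\mathbb E s\le q(10kL^2/\theta)^r$. For any $s_0$, a local algorithm can run this simulation up to its $s_0$-th level-$r$ race with total variation error at most $2\gamma s_0$. It uses at most $s_0$ subcube samples, and its peeks involve at most $(k+1)s_0$ symbols.*

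*Proof.* Apply Lemma 4.2 for $j=1,\dots,r$. The cost bounds multiply, because each holds conditioned on the history.

No label is $r$-taken, so level-$r$ label queries are free. For a level-$r$ template $z$, let $\bar z$ be the result of replacing its labels with stars. Then $\phi_r(y,z)$ vanishes unless $y=\bar z$, where it is a known power of $\theta/M$.

The masses $\mu(\bar z)$ of the admissible $\bar z$ therefore determine the law of the time and of the winning template. One subcube sample from $\bar z$ then supplies $x$. Using $\hat\mu(\bar z)$ instead of $\mu(\bar z)$ costs $2\gamma$ per race, by Observation 3.12.

In the procedures of Section 5, a symbol enters templates only through, or after, a call of Coin on it. Each such call begins with a level-$r$ race of its own, so this accounts for at most $s_0$ symbols. The remaining admissibility checks concern sampled tuples, which contain at most $ks_0$ symbols. ∎

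*Proof of Theorem 4.1.* Use Lemma 4.3 with $\xi=\varepsilon/200$. Let $\tilde\mu$ be the normalized restriction of $\nu$ to $[n]^{(k)}$. It has full support, because the all-$*$ tuple is admissible.

For $x\in G$ we have $\tilde\mu(\bar\pi x)\ge(1-\xi)\mu(x)$. Hence $\mathbb E\,d_{\rm TV}(\tilde\mu,\bar\pi\mu)\le2\xi$, and this distance is at most $\varepsilon$ with probability at least $0.99$. Identify $[n]$ with a copy of $V$. By symmetry and tolerance, the given algorithm run on $\tilde\mu$ outputs a member of $O_\mu$ with probability at least $0.66$.

A conditional sample from $\tilde\mu$ on $S$ is the winning template of the level-0 race with weights $\mathbf 1_S$. Apply Lemma 4.4 with $s_0=\lceil100q(10kL^2/\theta)^r\rceil$ and $\gamma\le1/(200s_0)$. The cutoff and the approximate masses each cost at most $0.01$. The success probability is at least $0.64>5/8$. ∎

## 5 Simulating one color

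We prove Lemma 4.2. Fix $j$ and condition on the labels of all colors greater than $j$. This fixes $\phi_j$ and $\nu_j$.

### 5.1 The procedures

Consider a level-$(j-1)$ race with weights $w$. Call an arrival $(z,y,x)$ *plain* if $y$ has no symbol of color $j$. The plain arrivals are exactly the arrivals of the level-$j$ race with the same weights.

Let $v\in V_j$ and let $i$ be a label. A *signal* of $(v,i)$ is a triple $(z,y,x)$, with $y\preceq x$ admissible, in which $y_l=v$ and $z_l=i$ for some $l$. We assign it the rate
$$
w(z)\,\phi_j(y,z^{l\to v})\,\mu(x).\tag{2}
$$
An admissible tuple has at most one symbol of color $j$. So the arrivals that are not plain are exactly the signals of the pairs $(v,\pi(v))$, with these rates. The total signal rate of $(v,i)$ is
$$
h_w(v,i)=\sum_{z,\,l:\ z_l=i}w(z)\,\nu_j(z^{l\to v}).
$$

The simulator stores three objects, all initially empty or zero:

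- the *exposed* symbols of $V_j$ with their labels, the other symbols of $V_j$ being *hidden*;
- a set $X$ of labels known to appear on no ticket of a hidden symbol;
- the accumulated weight $W$, which is the integral of the race weights over all elapsed time.

Write $g(v,i)=\mathbf 1[i\notin X]\,e^{-h_W(v,i)}$.

**Procedure Coin$(v,i)$.** It succeeds with probability $g(v,i)$.

1. Make a level-$j$ race that puts weight $W(z)$ on $z^{l\to v}$, for all $z,l$ with $z_l=i$.
2. Succeed if the time exceeds 1 and $i\notin X$.

**Procedure Expose$(v)$.** It is given some known tickets of $v$.

1. Draw ${\rm Poi}(L)$ uniform labels. Keep each drawn $i$ as a further ticket if Coin$(v,i)$ succeeds.
2. Make a level-$j$ label query for each ticket, and select a ticket as in Definition 3.7.

**Procedure Label$(i)$.**

1. If $i\notin X$, draw ${\rm Poi}(L|V_j|/M)$ uniform symbols of $V_j$. Each drawn $v$ yields a ticket with label $i$ if $v$ is hidden and Coin$(v,i)$ succeeds. Add $i$ to $X$, and then expose the holders of these tickets.
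2. Answer yes if $i$ is $j$-taken or is the label of an exposed symbol, and no otherwise.

**Procedure Race$(w)$.** Repeat the following steps.

1. Make one level-$j$ race whose weights are the sum of these terms, over all $z$:
   - (a) $w(z)$ on $z$;
   - (b) $w(z)$ on $z^{l\to v}$, for each $l$ and each exposed $v$ with $\pi(v)=z_l$;
   - (c) $\frac LMw(z)$ on $z^{l\to*}$, for each $l$ such that $z_l$ is a label.
2. If the time $t$ is infinite, return $\infty$. Otherwise add $tw$ to $W$. Attribute the arrival to one of the terms on its template, with probability proportional to the term's weight. Let $z$, and $l$ if relevant, be the indices of that term. Let $y,x$ be the returned tuples.
3. For a term of type (a) or (b), return $(z,y,x)$ and the total time of this call.
4. For a term of type (c), put $v=x_l$, $i=z_l$ and $y'=y^{l\to v}$. If $v$ is a hidden symbol of $V_j$, the tuple $y'$ is admissible, and Coin$(v,i)$ succeeds, then expose $v$ with one known ticket labeled $i$. If that ticket is selected, return $(z,y',x)$ and the total time of this call.

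### 5.2 Proof of Lemma 4.2

**A reference experiment.** Draw all tickets and selections of color $j$ in advance. During a race, let the plain arrivals and the signals of $(v,\pi(v))$ for exposed $v$ occur at their true rates. Also let *every* ticket $(v,i)$ of a hidden symbol emit the signals of $(v,i)$, independently, at the rates (2). Such a signal exposes $v$, disclosing its tickets and its selection.

The race ends at the first plain arrival or signal of a selected ticket. A label query for $i$ exposes all holders of tickets labeled $i$ and adds $i$ to $X$. Signals of unselected tickets never affect the answers, so this experiment is a correct level-$(j-1)$ oracle.

**The law of the hidden tickets.** Give each ticket an independent ${\rm Exp}(1)$ threshold $E$. We may generate its first signal at the moment when $h_W(v,i)$ reaches $E$, choosing the signal in proportion to the current rates.

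The triples $(v,i,E)$ form a Poisson process of intensity $\frac LMe^{-E}\,dE$. The disclosed history depends on this process only inside the region
$$
\{v\text{ exposed}\}\ \cup\ \{i\in X\}\ \cup\ \{E\le h_W(v,i)\},
$$
and the growth of this region is determined by the history. By the strong Markov property of Poisson processes, the points outside it remain a Poisson process of the same intensity. This has two consequences for hidden symbols $v$.

1. The numbers of undisclosed tickets $(v,i)$ are independent Poisson variables with means $\frac LMg(v,i)$. At the moment of a signal, this also holds for the other tickets of the signaling symbol.
2. Each signal of $(v,i)$ occurs at $\frac LMg(v,i)$ times the rate (2).

**The simulator has the same law.** By Poisson thinning, Expose and Label generate tickets as in item 1. Terms (a) and (b) generate the plain arrivals and the signals of exposed symbols at their true rates.

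Now consider a signal $(z,y',x)$ of $(v,i)$, where $v=y'_l$ is hidden. The tuple $y=y'^{\,l\to*}$ is admissible, and $\phi_j(y,z^{l\to*})=\phi_j(y',z^{l\to v})$. Hence the term (c) indexed by $z,l$ proposes this signal at $L/M$ times the rate (2). The coin keeps it with probability $g(v,i)$, evaluated at the current time. This is the rate in item 2.

The simulator and the reference experiment thus have the same transition rates and the same updates. Their answers have the same law.

**Cost.** By (1), the total rate of the terms (c) is at most $kL/\theta$ times that of the terms (a). So Race makes at most $1+kL/\theta\le2kL/\theta$ iterations in expectation.

Exposing a symbol with $a$ known tickets costs at most $2L+a$ queries in expectation. An iteration of Race therefore costs at most $2L+3\le5L$, which gives $10kL^2/\theta$ in total. Since $|V_j|\le M$, Label costs at most $1+L(2L+2)\le5L^2$. These bounds hold for every history. ∎

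## 6 The relabeled distribution

*Proof of Lemma 4.3.* For each $J$, the partial tuples with symbols exactly in $J$ contribute at most $\theta^{k-|J|}$ to the mass of $\nu$. The total is at most $(1+\theta)^k\le1+\xi$.

Order $V$ uniformly at random, and give the symbol of rank $t$ the color $\lceil tr/n\rceil$. Each symbol shares its color with at most $\lceil n/r\rceil-1\le(n-1)/r$ others. So two given symbols share a color with probability at most $1/r$.

Call a symbol *bad* if its label is undefined or is shared with another symbol. When the symbol of rank $t$ is processed, at least $t$ labels are not taken. It therefore has no usable ticket with probability at most $e^{-Lt/n}$.

A label can be shared only within one color. Within a color, the defined labels are independent and uniform among those not taken. So this symbol shares its label with probability at most $\min\{1,n/(rt)\}$. Averaging over $t$, a given symbol is bad with probability at most
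$$
\int_0^1\Big(e^{-Lu}+\min\Big\{1,\frac1{ru}\Big\}\Big)\,du\ \le\ \frac1L+\frac{1+\ln r}{r}.
$$

Extend $\pi$ from the symbols that are not bad to a bijection $\bar\pi$. Let $G$ consist of the admissible tuples in $V^{(k)}$ with no bad symbol. For $x\in G$, the term $y=x$ shows that $\nu(\bar\pi x)\ge\mu(x)$. Finally,
$$
\mathbb E[1-\mu(G)]\ \le\ 2^kc+\frac kL+\frac{\binom k2+k(1+\ln r)}{r}.
$$
For a suitable $r$ of the stated order, each of the three terms is at most $\xi/3$. ∎

## 7 Applications

### 7.1 Completeness of mass estimation

The following is a variant of the application lemmas of [AFL25]. We derive it from Theorem 3.10 alone.

**Lemma 7.1.** *Consider a local algorithm over $V^k$ that makes $s\ge2$ queries and needs a $(c,\gamma)$-peek function. It can be run with $O(s\log s\cdot\log\log n^k)+{\rm poly}(s,1/c,1/\gamma)$ conditional samples, losing at most $1/50$ in success probability.*

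*Proof.* Subcube samples are conditional samples. We also have conditional access to every marginal $\tau$ of $\mu$. Put $\eta=1/(400s)$.

When $\tau$ is first needed, draw $t=\lceil c^{-1}\ln(1/\eta)\rceil$ samples from it. Let $\lambda$ be the least number with $\tau\{x:\tau(x)\le\lambda\}\ge c$. Each of the following fails with probability at most $\eta$.

- Some sample has mass at most $\lambda$.
- Every sample has CDF at least $\eta/t$.
- Repeated conditioning on all pairs of samples identifies a sample $x_0$ whose mass is at most twice that of the lightest.

To peek at $x$, estimate $p=\tau(x)/\tau(\{x,x_0\})$ within $\gamma/20$. If the estimate is below $1/4$, answer 0. With a correct estimate this happens only if $\tau(x)<\tau(x_0)/2\le\lambda$, and such elements have total mass less than $c$.

Otherwise, merge $x$ and $x_0$ into one element. Its CDF is at least $\eta/t$, so Theorem 3.10 estimates its mass within $1\pm\gamma/4$. The product of the two estimates lies in $(1\pm\gamma)\tau(x)$. Medians of $O(\log s)$ repetitions make the failure probability of a peek at most $\eta$. We store all answers and reuse them.

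For the analysis, run these procedures in advance for all partial tuples, and replace failed answers, and all answers for failed marginals, by true masses. This yields a valid peek function that is independent of the local algorithm's randomness. The actual run deviates from it with probability at most $4s\eta=1/100$. Stopping at 100 times the expected cost loses another $1/100$. ∎

Let $F$ be a real parameter of distributions over $V^{(k)}$. Let ${\rm Cond}_\varepsilon(F)$ be the least $q\ge2$ for which $q$ conditional samples estimate $F$ within $\varepsilon$ with probability $2/3$. Let ${\rm Loc}_\varepsilon(F)$ be the least $s\ge2$ for which a local algorithm does so with $s$ queries and a $(1/s,1/s)$-peek function.

**Corollary 7.2.** *If $F$ is invariant under permutations of $V$ and 1-Lipschitz in total variation, and $\varepsilon<1/2$, then*
$$
{\rm Loc}_{2\varepsilon}(F)=O_{k,\varepsilon}\big({\rm Cond}_\varepsilon(F)^k\big),\qquad
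{\rm Cond}_\varepsilon(F)=O_k\big({\rm Loc}_\varepsilon(F)^{O(1)}\log\log n\big).
$$

*Proof.* An estimator with error $\varepsilon$ solves the task $O_\mu=[F(\mu)-2\varepsilon,F(\mu)+2\varepsilon]$ $\varepsilon$-tolerantly. Apply Theorem 4.1, and note that there are at most $(Cq+1)^k$ partial tuples over $Cq$ symbols. The second bound is Lemma 7.1. In both cases, the median of three runs restores success probability $2/3$. ∎

The factor $\log\log n$ is needed. For $k=2$, take $F(\mu)=\frac13d_{\rm TV}(\mu,\mu_1\otimes\mu_2)$, where $\mu_1,\mu_2$ are the marginals. This parameter is symmetric and 1-Lipschitz. It equals $\frac13\mathbb E_{x\sim\mu}\max\{0,1-\mu_1(x_1)\mu_2(x_2)/\mu(x)\}$, so its local complexity is ${\rm poly}(1/\varepsilon)$. Theorem 8.1, on two disjoint alphabets, gives ${\rm Cond}_\varepsilon(F)=\Omega(\log\log n)$ for small $\varepsilon$.

### 7.2 OR queries

An *OR query* to a relation asks whether it meets a given set of tuples. For $T>0$, let $\tilde R_T$ contain each $z\in[M]^k$ with probability $1-e^{-T\nu(z)}$, independently given $\pi$.

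**Lemma 7.3.** *Adaptive OR queries to $\tilde R_T$ can be simulated exactly with at most one level-0 race each.*

*Proof.* Give each $z$ a Poisson process of rate $\nu(z)$ on $[0,T]$, so that $z\in\tilde R_T$ when this process has a point. Let $b(z)$ be the length of the part not yet inspected, initially $T$.

If the query $S$ contains a known member, answer yes. Otherwise make the race with weights $b\cdot\mathbf 1_S$, which scans each remaining interval at speed $b(z)$. If its time $t$ exceeds 1, answer no and set $b=0$ on $S$. Otherwise answer yes, record the winner, and multiply $b$ by $1-t$ on $S$. In both cases the uninspected parts remain independent Poisson processes. ∎

**Corollary 7.4.** *Fix $k$ and $\varepsilon<1/2$, and consider a symmetric task on nonempty relations $R\subseteq V^{(k)}$. Suppose that an algorithm with $q\ge1$ OR queries to any $R'$ with $|R'\triangle R|\le\varepsilon|R|$ gives an output acceptable for $R$ with probability $2/3$. Then a local algorithm with exact peeks at the uniform distribution over $R$ succeeds with probability $5/8$, using $O(q)$ samples and peeks that involve $O(q)$ symbols.*

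*Proof.* One sample and one peek give $|R|$. Use Lemma 4.3, take $T=|R|\ln(1/\xi)$, and let $R'=\tilde R_T\cap[n]^{(k)}$.

In expectation, $R'$ misses at most $2\xi|R|$ tuples of $\bar\pi R$. The expected $\nu$-mass outside $\bar\pi R$ is at most $2\xi$, so $R'$ has at most $2\xi T$ other tuples in expectation. For small $\xi=\xi(\varepsilon)$, the sum is at most $\varepsilon|R|/100$. Conclude as in Theorem 4.1, using Lemma 7.3. ∎

For a graph with a known number of edges, these local queries are the usual random edge, random neighbor, degree and pair queries.

### 7.3 Testing decomposable models

**Theorem 7.5.** *Every decomposable model over $[m]^k$ has an $\varepsilon$-test that uses $\tilde O(k/\varepsilon)\log\log m+{\rm poly}(k/\varepsilon)$ conditional samples.*

*Proof.* Each face in the order brings a new variable, so $d\le k$. Define
$$
\mu^{\mathcal H}(x)=\prod_{t=1}^d\frac{\mu(x_{F_t})}{\mu(x_{S_t})},
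$$
with $0/0=0$. Summing out the variables in reverse order shows that $\mu^{\mathcal H}$ has total mass at most 1.

If $\mu\in\mathcal M_{\mathcal H}$, then $\mu=\mu^{\mathcal H}$ [Lau96]. Indeed, the variables of $F_d\setminus S_d$ occur only in the last factor, so their conditional law given the others is $\mu(x_{F_d})/\mu(x_{S_d})$. Summing them out leaves a function of $x_{S_d}$, which an earlier factor absorbs, and induction applies.

If $\mu$ is $\varepsilon$-far from the model, then $\mu^{\mathcal H}(x)<(1-\varepsilon/2)\mu(x)$ on a set of $\mu$-mass more than $\varepsilon/2$. Otherwise the normalization of $\mu^{\mathcal H}$ would be a member of the model within distance $\varepsilon$.

The tester draws $a=\lceil8/\varepsilon\rceil$ samples. For each one it estimates $\mu^{\mathcal H}(x)/\mu(x)$ from at most $3k$ peeks, with $\gamma=\varepsilon/(30k)$ and $c=1/(30ka)$. It rejects if a peek is zero or an estimate is below $1-\varepsilon/4$.

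A zero occurs with probability at most $1/10$. Otherwise each estimate is accurate within a factor $e^{\pm\varepsilon/5}$. So members are accepted with probability at least $9/10$, and far inputs are rejected with probability at least $1-e^{-4}$. Apply Lemma 7.1. ∎

## 8 Lower bounds

### 8.1 Tight lower bound for decomposable models

**Theorem 8.1.** *For $\varepsilon\le10^{-4}$, every $\varepsilon$-test for a decomposable, non-saturated model uses $\Omega(\log\log m)$ conditional samples.*

Take a variable in $F_d\setminus S_d$ and a variable outside $F_d$. They share no face. Fix all other variables to constants. On this slice, the members of the model are exactly the product distributions of the two variables.

If a member of the model is $\varepsilon$-close to a distribution on the slice, then its conditioning on the slice is a product distribution that is $2\varepsilon$-close. So it suffices to treat independence over $[m]^2$, with no-instances at distance at least $10^{-3}$.

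#### The instances

The notation here is local to this subsection. Put
$$
h=\lfloor\tfrac15\log_2m\rfloor,\qquad q=\lfloor\tfrac12\log_2h\rfloor,\qquad \delta=\frac1{100q^2},\qquad B=\frac4\delta.
$$

Let $\alpha_0$ be the uniform distribution over $[m]$. Independently for $1\le i\le B$, draw $a_i$ uniformly from $\{h+1,\dots,2h\}$, and let $A_i$ contain each element independently with probability $2^{a_i}/m$. Set $\alpha_i=2^{-a_i}B^{-1}\mathbf 1_{A_i}$ and $\alpha=\sum_{i=0}^B\alpha_i$. Let $\beta=\sum_j\beta_j$, with sets $A'_j$, be an independent copy.

The yes-instance is proportional to $\alpha\otimes\beta$. The no-instance is proportional to
$$
\sum_{i,j=0}^B(1+\sigma_{ij}/2)\,\alpha_i\otimes\beta_j.
$$
For $i,j\ge1$ we call the block $(i,j)$ *signed*, and the $\sigma_{ij}$ are independent uniform signs. For the other blocks, $\sigma_{ij}=0$.

**Lemma 8.2.** *With probability $1-o(1)$, the no-instance is at distance at least $10^{-3}$ from every product distribution.*

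*Proof.* With probability $1-o(1)$, the sets $A_i$ are disjoint and have sizes $(1\pm o(1))2^{a_i}$, and likewise for the $A'_j$. Then $A_i\times A'_j$ has mass $(1\pm o(1))(1+\sigma_{ij}/2)/(ZB^2)$, where the normalizing constant satisfies $Z\le5$.

Split $[B]^2$ into $B^2/4$ disjoint $2\times2$ squares. With probability $1-o(1)$, at least $B^2/10$ of them contain an odd number of minus signs. In such a square, the two diagonal products of masses differ by a factor $3\pm o(1)$. Under a product distribution they are equal.

Since $(5/3)^2<3$, one of the four masses must change by a quarter of its value, which is at least $1/(50B^2)$. The $\ell_1$ distance is therefore at least $1/500$. ∎

#### Balanced queries are hard to find

For a nonempty set $S$, define the *shares* $p_{ij}(S)=(\alpha_i\otimes\beta_j)(S)/(\alpha\otimes\beta)(S)$. Call $S$ *balanced* if a row sum $\sum_{j\ge0}p_{ij}$ with $i\ge1$, or a column sum $\sum_{i\ge0}p_{ij}$ with $j\ge1$, lies in $[\delta,1-\delta]$.

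**Lemma 8.3.** *On the yes-instance, a deterministic algorithm with $q$ queries asks a balanced query with probability $o(1)$.*

*Proof.* Fix a row $i\ge1$. Condition on $\beta$ and on $\rho=\alpha-\alpha_i\ge1/m$. Write $a=a_i$, $A=A_i$, $u=2^a/m$ and $\lambda=1/(Bum)$.

A query $S$ defines weights $w(x)$ proportional to $\beta\{y:(x,y)\in S\}$. Scale them so that $\sum_xw(x)\rho(x)=1$, which gives $\sum_xw(x)\le m$. The row sum is $T/(1+T)$, where $T=\lambda w(A)$. If it lies in $[\delta,1-\delta]$, then $T\in[\delta,1/\delta]$.

The first entry of the answer is $x$ with probability $w(x)(\rho(x)+\lambda\mathbf 1_A(x))/(1+T)$. Given $x$, the second entry does not depend on $(a,A)$.

For the analysis, tag the answer *background* if it comes from $\rho$. Otherwise tag it *old* or *new*, according to whether $x$ lies in the set $Y$ of earlier new first entries. The probabilities of obtaining $x$ with these three tags are at most
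$$
w(x)\rho(x),\qquad \frac{w(x)\mathbf 1_Y(x)}{w(Y)},\qquad \frac{w(x)}{Bm}\cdot\frac{\mathbf 1_A(x)}{u},
$$
respectively, with $0/0=0$. Apart from the factor $\mathbf 1_A(x)/u$, each bound is independent of $(a,A)$ and sums to at most 1.

Hence a tagged transcript $\omega$ of length $t$ has probability at most $Q(\omega)\,u^{-|Y|}\mathbf 1[Y\subseteq A]$, where $Q$ does not depend on $(a,A)$ and $\sum_\omega Q(\omega)\le3^t$. The probability that query $t+1$ has $T\in[\delta,1/\delta]$ is thus at most
$$
3^t\,\max_{w,Y}\ \frac1h\sum_a\Pr\big[T\in[\delta,1/\delta]\ \big|\ a,\ Y\subseteq A\big].\tag{3}
$$

Fix $w$ and $Y$. Let $T'$ be the sum of $\lambda w(x)$ over those $x\in A\setminus Y$ with $\lambda w(x)\le1/\delta$. If $T\in[\delta,1/\delta]$, then either $\lambda w(Y)\in[\delta/2,1/\delta]$ or $T'\ge\delta/2$.

The first case holds for $O(\log(1/\delta))$ values of $a$. For the second, $\mathbb E[T'\mid a]\le1/B=\delta/4$. Moreover, $\lambda$ halves when $a$ increases by one, so
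$$
\sum_a{\rm Var}[T'\mid a]\ \le\ \sum_x\frac{w(x)}{Bm}\sum_a\lambda w(x)\,\mathbf 1[\lambda w(x)\le1/\delta]\ \le\ \frac2{B\delta}=\frac12 .
$$
By Chebyshev's inequality, (3) is $O(3^t/(\delta^2h))$. A union bound over $t<q$ and the $2B$ rows and columns gives $O(q^63^q/h)$. This is $o(1)$, since $3^q\le h^{0.8}$. ∎

*Proof of Theorem 8.1.* By Yao's principle, fix a deterministic algorithm with $q$ queries. Now tag each answer with the block $b$ that produced it.

A query that is not balanced is of one of two types. It is *diffuse* if all signed shares are below $\delta$. Otherwise some signed block has share at least $\delta$, so its row sum and column sum both exceed $1-\delta$. Its share then exceeds $1-2\delta$, and we call the query *concentrated* on this block.

Call a run *good* if no query is balanced, each concentrated query is answered from its block, and the signed tags of the diffuse queries are distinct. On the yes-instance, a run is good with probability at least $1-o(1)-2q\delta-q^2\delta$.

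Given $\alpha,\beta$, the likelihood ratio of a tagged run, no-instance over yes-instance, is
$$
\mathbb E_\sigma\prod_{t=1}^q\frac{1+\sigma_{b_t}/2}{1+\langle p(S_t),\sigma\rangle/2},
$$
where $S_t$ is the $t$-th query. In a good run, each concentrated factor is at least $1-4\delta$.

The product of the diffuse numerators is a probability density on $\sigma$. Under it, at most $q$ signs have mean $1/2$ and the rest have mean 0. By the inequality $1/(1+x)\ge e^{-x}$ and Jensen's inequality, the diffuse factors contribute at least $e^{-q^2\delta/4}$.

The ratio is therefore at least $1-4q\delta-q^2\delta/4$ on good runs. The two laws of the run are within $8q^2\delta+o(1)=0.08+o(1)$ in total variation. By Lemma 8.2, a test would need a distance of $1/3-o(1)$. ∎

### 8.2 Lower bound for non-decomposable models

**Theorem 8.4.** *Fix $k$ and $\varepsilon<2^{-k-2}$. Every $\varepsilon$-test for a non-decomposable model over $[m]^k$ uses $\Omega(m^{1/22}/\log^{13}m)$ conditional samples.*

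#### A hard pair for local algorithms

Let $D$ be the largest power of 2 with $D^{11}\le m$. Let $\Gamma$ be a vector space over $\mathbb F_2$ of size $D^4$, and put $K=D^5$. The symbols are three copies of $\Gamma$, one for each coordinate. A list of $D$ triples $t_1,\dots,t_D\in\Gamma^3$ defines the relation
$$
R=\{t_i+(g,g,g):\ i\in[D],\ g\in\Gamma\}.
$$

In the *yes* case, the triples are independent and uniform. In the *no* case, they come in $D/4$ independent groups. Each group draws six uniform elements $u_0,u_1,v_0,v_1,w_0,w_1$, and lists the four triples $(u_a,v_b,w_e)$ with $a+b+e$ even.

The *sums* of $(u,v,w)$ are $u+v$, $v+w$ and $u+w$. They are unchanged by the translations above. Two triples of the same group differ in two indices, which gives the following fact.

> ($\star$) In both cases, given at most one listed triple from each group of four, every sum of every other listed triple is uniform.

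In particular, with probability $1-O(D^{-2})$, distinct entries of the list differ in all three sums. We then call the list *generic*. For a generic list, $|R|=K$, each symbol lies in exactly one translate of each entry, and each pair of symbols lies in at most one tuple.

Call a ternary relation *closed* if it contains every triple whose three pairs all occur in it, in the corresponding positions. A *box* is a set $\{u_0,u_1\}\times\{v_0,v_1\}\times\{w_0,w_1\}$ of eight triples. The parity of the indices splits it into an even half and an odd half.

**Lemma 8.5.** *The following hold with probability $1-o(1)$. In the yes case, $R$ is closed. In the no case, $R$ is the union of the even halves of $K/4$ disjoint boxes.*

*Proof.* In the yes case, write $t_i=(u_i,v_i,w_i)$. Suppose that the three pairs of a triple come from translates of $t_i$, $t_j$ and $t_l$. The three sums of any triple add to zero, so
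$$
(u_i+v_i)+(v_j+w_j)+(u_l+w_l)=0.
$$
Unless $i=j=l$, the left side is uniform. Except with probability $D^3/|\Gamma|=1/D$, the equation therefore forces $i=j=l$. The triple is then a translate of $t_i$.

In the no case, consider all eight triples of every group. Two of these $2D$ triples are translates of each other with probability at most $1/|\Gamma|$. If no two are, then the translates of the $D/4$ boxes are disjoint boxes. ∎

**Lemma 8.6.** *A local algorithm with $s\ge1$ samples and $O(s^3)$ exact peeks at the uniform distribution over $R$ distinguishes the two cases with advantage $O(s^2/D+s^3/D^3)$.*

*Proof.* Draw independent uniform indices $i_1,\dots,i_s\in[D]$, and define an ideal oracle as follows.

- Partial tuples with no symbol or one symbol have mass $1$ or $1/|\Gamma|$, respectively. The $a$-th sample from such a partial tuple is a uniform matching translate of $t_{i_a}$.
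- A partial tuple with more symbols has mass $1/K$ if it matches a translate of some $t_{i_a}$, and a sample returns the first such translate. Otherwise it has mass 0.

Except with probability $2s^2/D$, the indices lie in different groups. The chosen triples are then independent and uniform in both cases, so the ideal run has the same law in both.

For a generic list, the real run can be coupled to the ideal one until a queried pair has the corresponding sum of an unchosen entry. By ($\star$), this happens in the ideal run with probability $O(s^3D/|\Gamma|)$. ∎

#### Passing to OR queries

Color the symbols by coordinate and use exact peeks. Every partial tuple of positive mass is then admissible. Take
$$
M=D^{11},\qquad L=2\ln K,\qquad \theta=(\ln K)^{-2},\qquad T=2K\ln K,
$$
and let $\tilde R=\tilde R_T$ as in Section 7.2.

**Lemma 8.7.** *The following hold with probability $1-o(1)$. In the yes case, $\tilde R$ is nonempty and closed. In the no case, $|\tilde R|\le2K$, and there are $K/4$ disjoint boxes that meet $\tilde R$ exactly in their even halves.*

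*Proof.* Assume that the list is generic and that the conclusion of Lemma 8.5 holds. With probability $1-o(1)$, all $3D^4$ symbols have tickets and all tickets have distinct labels. Then $\pi$ is an injection.

We can generate $\tilde R$ as follows. For each partial tuple $y$ with $a$ stars, take ${\rm Poi}(T\theta^a\mu(y))$ copies of $\pi(y)$, and fill their stars with independent uniform labels.

The copies with $a=0$ cover $\pi(R)$, except with probability $Ke^{-T/K}=1/K$. The expected number of other copies is at most $7T\theta=o(K)$. Since $K^2=o(M)$, with probability $1-o(1)$ there are at most $K$ of them and each filled label is *private*: it is outside $\pi(V)$ and is used only once. This proves the claim for the no case.

In the yes case, take a triple whose three pairs occur in $\tilde R$. If it has a private entry, then the two pairs containing that entry come from the same tuple, which must be the triple itself. Otherwise all three pairs occur in $\pi(R)$, which is closed. ∎

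#### Embedding in an arbitrary non-decomposable model

*Proof of Theorem 8.4.* By Theorem 3.11, after renumbering there is a set $U=\{1,\dots,\ell\}$ of variables of one of two kinds.

- *Cycle:* $\ell\ge4$ and $1,\dots,\ell$ is a chordless cycle. Each of its edges lies in a face, and each face meets $U$ in a subset of an edge.
- *Simplex:* $\ell\ge3$, and $U$ lies in no face although each of its proper subsets does. Such a set is a minimal clique that lies in no face.

Identify the labels with an $\mathbb F_2$-vector space of size $M$ inside $[m]$. Let $Z\subseteq[m]^k$ consist of the tuples that have labels on $U$ and a fixed value elsewhere. In the cycle case, also require $x_3=\dots=x_\ell$. Define $\psi:Z\to[M]^3$ by
$$
\psi(x)=\begin{cases}(x_1,x_2,x_3)&\text{in the cycle case,}\\ (x_1,x_2,x_3+\dots+x_\ell)&\text{in the simplex case.}\end{cases}
$$
All fibers of $\psi$ have the same size. Our input is the uniform distribution over $R^*=\psi^{-1}(\tilde R)$. Assume that the conclusions of Lemma 8.7 hold.

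*The yes-instance is in the model.* Since $\tilde R$ is closed, its indicator is a product $f_{12}f_{23}f_{13}$ of the indicators of its three projections. In the cycle case, the indicator of $R^*$ is
$$
f_{12}(x_1,x_2)\,f_{23}(x_2,x_3)\,f_{13}(x_1,x_\ell)\prod_{l=3}^{\ell-1}\mathbf 1[x_l=x_{l+1}]
$$
times functions of single variables. In the simplex case, the three factors composed with $\psi$ omit $x_3$, $x_1$ and $x_2$, respectively. In both cases every factor fits in a face.

*The no-instance is far.* Consider a box of Lemma 8.7. In the cycle case, its preimage is a cube indexed by three bits. In the simplex case, put $\Delta=w_0+w_1$. The preimage is then a disjoint union of cubes
$$
\{u_0,u_1\}\times\{v_0,v_1\}\times\prod_{l=3}^{\ell}\{x_l,x_l+\Delta\},\qquad x_3+\dots+x_\ell=w_0,
$$
each indexed by $\ell$ bits. In both cases, $R^*$ meets each cube exactly in its even half.

On such a cube, every factor of a distribution $\tau\in\mathcal M_{\mathcal H}$ ignores some bit. Flipping that bit exchanges the two halves and preserves the factor. Hence
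$$
\prod_{x\text{ even}}\tau(x)=\prod_{x\text{ odd}}\tau(x).
$$
So some even point has $\tau(x)\le1/(2|R^*|)$, or some odd point has $\tau(x)\ge1/(2|R^*|)$. Each cube thus contributes at least $1/(2|R^*|)$ to the $\ell_1$ distance.

The cubes are disjoint, and their even halves cover at least half of $R^*$. There are therefore at least $2^{-k}|R^*|$ of them, and the total variation distance is at least $2^{-k-2}$.

*The reduction.* To sample from $R^*$ conditioned on $S$, order $S$ at random and find its first member of $R^*$ by binary search. This takes $O(k\log m)$ OR queries and also detects an empty intersection. An OR query $S'$ to $R^*$ is the OR query $\psi(S'\cap Z)$ to $\tilde R$.

By Lemmas 7.3 and 4.4, a test with $q$ samples gives a local algorithm for $R$ with advantage $1/3-o(1)$. Its expected number of level-3 races is at most $O(q\log m)\cdot(30L^2/\theta)^3=O(q\log^{13}m)$. Stopping it at 20 times this bound leaves a constant advantage. Lemma 8.6 now gives $q\log^{13}m=\Omega(\sqrt D)=\Omega(m^{1/22})$. ∎

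The saturated model contains every distribution, and any model can be tested by learning the input from $O(m^k/\varepsilon^2)$ samples. Together with Theorems 7.5, 8.1 and 8.4, this proves Theorem 1.3.
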